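# Low-Memory Training Must Reread Its Data: Lower Bounds for Least Squares under Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-gradient and Frank–Wolfe methods train a model while storing only a few parameter vectors. This paper asks whether any method with a small memory can use its training set as efficiently as a method with a large one. We prove that none can, already for least squares. Our bounds hold for arbitrary randomized algorithms that read stored examples exactly and in any adaptive order. With $n$ examples and $d$ parameters, quadratic memory reaches accuracy $\epsilon$ in one pass. With smaller memory, and $\log(n/d)\ll\log(1/\epsilon)\le\log^2(n/d)$, the optimal number of reads is $\Theta(n\log(1/\epsilon)/\log(n/d))$. For $d$ noiseless Gaussian examples and memory $d^{2-\delta}$, accuracy $1/d$ requires $\Omega(d\log d)$ reads. This gives the separation under random access that Sharan, Sidford and Valiant asked for in 2019. We also prove superlinear running-time bounds for solving dense linear systems with a workspace larger than the output.

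## I. Introduction

Memory often decides which training method can be used. Forward gradients [1] avoid storing activations, and the Frank–Wolfe (FW) algorithm handles constraints without projections. Rostami and Kia [2] combine the two and keep one running average of past forward gradients to suppress their noise. Their aim is to save memory without sacrificing convergence.

Their method, like gradient descent and momentum, compresses everything it has seen into a few vectors and returns to the same data many times. On least squares, a method that stores a $d\times d$ matrix reads each example once. Could a better summary of the past, together with a better choice of what to read next, remove this difference?

Existing lower bounds restrict access to the data. Following Raz [3], Sharan, Sidford and Valiant [4] proved a memory–sample tradeoff for regression when each example is seen once. The optimal bound $\Omega(d\log(1/\epsilon))$ for that setting was recently obtained in [5]. Other results treat one pass over a linear system [6], passes in a fixed order for parity learning [7], or nonsmooth functions accessible only through a first-order oracle [8], [9]. A training algorithm, however, can revisit any stored example at any time. Section 1.1 of [4] poses this *cell-probe* setting and asks for any nontrivial gap between bounded and unbounded memory.

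The classical tools for random access do not directly give such a gap. Output-counting arguments [10] become trivial once the memory can hold the answer. Rectangle arguments [11], [12] show that the answer cannot be constant on a large product set of inputs. But the linear systems approximately solved by a given vector form exactly such a set.

We establish the gap, and determine it up to a constant factor for large data sets. The proof has two parts. First, an algorithm that makes few passes contains a short conversation between two small groups of examples. The groups depend on the data, so guessing them succeeds only with exponentially small probability. Second, a short conversation solves a random linear system with an even smaller probability. To our knowledge, the resulting bounds are the first superlinear ones for least squares under exact, adaptive access with a memory larger than the output.

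The first part uses the halving argument of Alon and Maass [13] and averaging over input-dependent sets, as in [11]. The second is a round-by-round argument in the tradition of [14]. Its high-moment estimate draws on [3], [4] and on the volume method for $k$-plane transforms [15].

## II. Objective Statement

Consider the training problem
$$\min_{\theta}\ f(\theta)=\frac1{2n}\sum_{i=1}^n(\langle a_i,\theta\rangle-b_i)^2,\qquad a_i\in\mathbb R^d,\quad n\ge d. \tag{1}$$
Write $Z=[A,b]\in\mathbb R^{n\times(d+1)}$ for the data and $\theta^\star$ for the minimizer. An output $\hat\theta$ *succeeds* if
$$\|\hat\theta-\theta^\star\|\le\epsilon\max\{1,\|\theta^\star\|\}.$$
An algorithm *solves* (1) if it succeeds with probability at least $2/3$. Logarithms are in base two, and $c,C$ are positive universal constants that may change between occurrences. We put $\ell=\log(1/\epsilon)$ and call $\ell$ bits a *word*.

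**Definition 1 (Algorithm with $W$ words).** The data lie in read-only cells, one example per cell. The algorithm has at most $2^{W\ell}$ states. At each step it chooses a cell as a function of the time and its state. It receives the exact contents of the cell and updates its state by an arbitrary measurable rule. Its output is a function of its final state. All rules may depend on the time and on a random seed, neither of which is charged to memory.

We always take $W\ge d$, since extra memory can only help. Computation within a step is unlimited. Forward gradients and backpropagation on the loaded example are therefore free, as are projections and linear minimization over a known constraint set.

We use two data models.

**Assumption 1 (Noisy labels).** The entries of $Z$ are independent standard Gaussians.

**Assumption 2 (Noiseless labels).** We have $n=d$, the entries of $A$ are independent standard Gaussians, and $b=A\theta^\star$ for an independent $\theta^\star\sim\mathcal N(0,\mathrm{Id}/d)$.

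Adding a fixed signal $A\theta_0$ to the labels in Assumption 1 only translates the minimizer. The following elementary upper bounds are our benchmarks.

**Lemma II.1 (Benchmarks).** Let $d\ge4$.

1. Under either assumption, (1) can be solved with $n$ reads and $O(d^2\log(n/\epsilon))$ bits.
2. Under Assumption 1 with $n\ge256d$, it can be solved with $O(n+n\ell/\log(n/d))$ reads and $O(d\log(n/\epsilon))$ bits, using only forward gradients. Moreover, with probability at least $1-2e^{-d/2}$, we have $\|\theta^\star\|\le1$ and the Hessian has condition number at most $3$.

In the second case, restricting $\theta$ to any convex set that contains the unit ball leaves the minimizer unchanged. Our lower bounds for this case thus cover every FW variant as well. All proofs are given in the appendix.

## III. From Random Access to a Short Conversation

For disjoint sets $\mathcal U,\mathcal V$ of cells, delete all other cells from a sequence of reads. A *run* is a maximal block of the remaining sequence that lies in one of the two sets.

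**Lemma III.1 (Few runs; cf. [13]).** Let $k\ge1$ be an integer and $\vartheta=2^{-4k-4}$. For any sequence of at most $kN$ reads from $N\ge4$ cells, there are disjoint sets $\mathcal U,\mathcal V$, each of size at least $\vartheta N$, with at most $4k+1$ runs.

Give subsets of $\mathcal U$ and $\mathcal V$ to two parties, Alice and Bob, and make all other cells public. They can simulate the algorithm by passing its state back and forth a few times. Each party's equations define a subspace, and the parties must find a vector close to both.

Write $\operatorname{vol}(w_1,\dots,w_q)$ for the volume of the parallelepiped spanned by $w_1,\dots,w_q$. The empty family has volume one.

**Definition 2 (Spread subspaces).** Let $\mu$ be a measure of mass at most one on inputs $x$, each of which determines a linear subspace $L_x$ of a fixed Euclidean space. For $K\ge1$, call $\mu$ *$(\alpha,p,K)$-spread* if
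$$\mu\{x:\operatorname{dist}(w_i,L_x)\le\rho\text{ for all }i\le q\}\le\left[\frac{(K\rho)^q}{\operatorname{vol}(w_1,\dots,w_q)}\right]^\alpha \tag{2}$$
for all $\rho>0$, all $q\le p$, and all linearly independent $w_1,\dots,w_q$.

Because the mass is at most one, (2) remains true when $\alpha$ is decreased.

**Theorem III.1 (Short conversations rarely find an intersection).** Let Alice's and Bob's inputs have joint measure $\mu_A\times\mu_B$, where both factors are $(\alpha,p,K)$-spread. Suppose they alternately send $r\ge1$ messages of at most $s$ bits each, and that $6r<p\le\alpha/(6r)$. One party then outputs a unit vector. For $0<\rho\le1$, the inputs on which this vector is within $\rho$ of both subspaces have measure at most
$$(200K)^{2r\alpha}\;2^{4r^2s/p}\;\rho^{\alpha/2}.$$

The key fact is a symmetry of knowledge. Given a short transcript, if one party can locate the intersection, the other can locate it almost as well. Sending a message teaches the sender nothing, so it cannot teach the receiver much.

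## IV. Lower Bounds for Low-Memory Training

We begin with an arbitrary number of examples.

**Theorem IV.1 (Reads needed with noisy labels).** Let Assumption 1 hold. For an integer $k\ge1$, put $m=\min\{d,\lfloor2^{-4k-5}n\rfloor\}$. If
$$d\le W\le c\,m^2/k^3\qquad\text{and}\qquad\ell\ge Ck\log(n/m),$$
then every algorithm with $W$ words and at most $kn$ reads succeeds with probability at most $1/10$.

**Corollary IV.1 (Optimal number of reads).** Let Assumption 1 hold and put $\lambda=\log(n/d)$. Suppose that $C\lambda\le\ell\le\lambda^2$ and
$$Cd\log(n/\epsilon)/\ell\le W\le cd^2/\lambda^3.$$
Then the least number of reads needed to solve (1) is
$$\Theta\!\left(\frac{n\log(1/\epsilon)}{\log(n/d)}\right).$$

In this range, increasing the memory from nearly linear to nearly quadratic saves only a constant factor. Variance reduction attains a rate of the same form on general well-conditioned finite sums [16].

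For $n=256d$, Theorem IV.1 gives $\Omega(d\min\{\sqrt\ell,\log(d^2/W)\})$ reads once the minimum exceeds a constant. This holds although the condition number is at most $3$. The next result concerns the noiseless Gaussian examples studied in [5].

**Theorem IV.2 (Reads needed with noiseless labels).** Let Assumption 2 hold and suppose $\min\{\ell,\log(d^2/W)\}\ge C$. Every algorithm with $W\ge d$ words that solves (1) makes at least
$$c\,d\min\{\log(1/\epsilon),\ \log(d^2/W)\}$$
reads.

Since $d$ reads suffice with quadratic memory, this gives the gap requested in [4]. On poorly conditioned data, a gap appears even for a constant reduction of the loss.

**Corollary IV.2 (Halving the loss).** Fix $\delta\in(0,1)$ and let $d$ be sufficiently large. Suppose an algorithm with $d^{2-\delta}$ bits finds $\hat\theta$ with $f(\hat\theta)\le f(0)/2$, with probability at least $2/3$, on every $d\times d$ system of condition number at most $d^C$. Then it makes $\Omega(\delta d\log d)$ reads.

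Finally, let each cell hold a single entry of $Z$. A lower bound on reads is then a lower bound on the running time of a random-access machine.

**Theorem IV.3 (Running time for linear systems).** Let Assumption 1 hold with $n=d$, and let $W\ge d$. Suppose
$$\Phi:=\frac dW\min\left\{d,\frac{\ell}{\log d}\right\}\ge C.$$
Every algorithm with $W$ words that solves $A\theta=b$ makes at least $c\,d^2\log\Phi$ entry reads.

In particular, no algorithm with $O(d)$ words solves dense linear systems to accuracy $d^{-\omega(1)}$ in $O(d^2)$ time.

## V. Evaluation of the Bounds

The table specializes the results, for fixed $\delta\in(0,1)$. In every row, $O(d^2)$ words allow each cell to be read once.

| Data | Accuracy | Words | Reads |
|---|---|---|---|
| Noisy, $n=d^2$ | $2^{-\log^2d}$ | $d^{2-\delta}$ | $\Theta(n\log n)$ examples |
| Noisy, $n=256d$ | $1/d$ | $d^{2-\delta}$ | $\Omega(d\sqrt{\log d})$ examples |
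| Noiseless, $n=d$ | $1/d$ | $d^{2-\delta}$ | $\Omega(d\log d)$ examples |
| Square system | $2^{-d}$ | $d^{2-\delta}$ | $\Omega(d^2\log d)$ entries |
| Square system | $2^{-\log^2d}$ | $O(d)$ | $\Omega(d^2\log\log d)$ entries |

## VI. Conclusion

Low-memory training must reread its data, whatever gradient estimator, sampling rule or variance-reduction scheme it uses. For large data sets, in the accuracy range of Corollary IV.1, we determined the number of reads up to a constant factor.

The bounds concern the memory kept between reads, rather than the activation memory used within one gradient evaluation. The gaps are at most logarithmic in the size of the data, and we do not claim tightness when $n=O(d)$. Polynomial gaps for ill-conditioned data under exact random access remain open. So does the noiseless Gaussian case with $n\ge2d$, where the public examples in our reduction would reveal the solution.

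## Appendix

We use three standard facts. Let $G$ be an $N\times D$ standard Gaussian matrix.

**(G1)** Each of the events $\|G\|>\sqrt N+\sqrt D+t$ and $\sigma_{\min}(G)<\sqrt N-\sqrt D-t$ has probability at most $e^{-t^2/2}$ [17].

**(G2)** For linearly independent $w_i$ and arbitrary vectors $t_i$,
$$\Pr(\|Gw_i-t_i\|\le\tau\text{ for all }i\le q)\le\left[\frac{(\sqrt{e/N}\,\tau)^q}{\operatorname{vol}(w_1,\dots,w_q)}\right]^N.$$
Indeed, given the preceding vectors, $Gw_i$ has covariance $\delta_i^2\mathrm{Id}$, where $\delta_i=\operatorname{dist}(w_i,\operatorname{span}(w_1,\dots,w_{i-1}))$. A ball of radius $\tau$ has volume at most $(\sqrt{2\pi e/N}\,\tau)^N$.

**(G3)** If a matrix with $D$ columns has smallest singular value at most $\tau$, then some column is within $\tau\sqrt D$ of the span of the others. In particular, $\Pr(\sigma_{\min}(A)\le\tau)\le d^{3/2}\tau$.

### Proof of Lemma II.1

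For the first claim, accumulate $Z^\top Z$ and solve the normal equations. With probability at least $2/3$, we have $\|Z\|\le Cn$ and $\sigma_{\min}(A)\ge d^{-3/2}/10$. Rounding the running sum to a grid of mesh $\epsilon/(Cn)^C$ then suffices.

For the second claim, (G1) gives
$$\|Z^\top Z/n-\mathrm{Id}\|\le\eta:=8\sqrt{d/n}\le1/2$$
with probability at least $1-2e^{-d/2}$. This gives the condition number bound and $\|\theta^\star\|\le\eta/(1-\eta)\le1$.

Starting at zero, repeat $\theta\leftarrow\theta-\nabla f(\theta)$. Each iteration takes one pass, with $d$ coordinate forward gradients per loaded example, and contracts the error by a factor $\eta$. The running sums are bounded by a constant. Rounding them to multiples of $\epsilon/(4nd)$ adds at most $\epsilon/2$ to the final error. Finally, $\log(1/\eta)\ge\frac18\log(n/d)$. ∎

### Proof of Lemma III.1

More than $N/2$ cells are read at most $2k$ times. Among them, choose disjoint sets $\mathcal U,\mathcal V$ of size at least $N/8$.

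Scan the sequence until at least half of one set has been read in the current interval. Replace that set by its read elements, replace the other set by its unread elements, and start a new interval. If the sequence ends first, delete from $\mathcal V$ the cells read in the last interval.

Every interval leaves at least half of each set, and avoids one of the two final sets. Every completed interval also reads all cells of one final set. These sets are nonempty, so there are at most $4k$ completed intervals. Hence there are at most $4k+1$ runs, and both final sets have size at least $2^{-4k-1}N/8$. ∎

### Proof of Theorem III.1

Let $\beta_t(\rho)$ be the supremum of the success measure over guesses made by either party after $t$ messages. Put $Q=(200K)^\alpha2^{rs/(p-1)}$. We prove by induction that
$$\beta_t(\rho)\le Q^{t+1}\rho^{\alpha(1-t/(2r))}\qquad(0\le t\le r,\ \rho>0). \tag{3}$$
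The case $t=r$ gives the theorem. The bound is trivial for $\rho\ge1$, so assume $\rho<1$. For $t=0$, condition on the guessing party's input and apply (2) with $q=1$.

Suppose Alice sends message $t$, and put $\gamma=\alpha(1-(t-1)/(2r))$. She can compute that message herself. Her success measure after sending it is therefore at most $Q^tR^\gamma$ at every accuracy $R$. It remains to bound Bob's.

**Step 1: Bob's guesses cannot cluster.** A transcript of $t$ messages corresponds to a product set $\mathcal A\times\mathcal B$ of inputs. Fix a transcript and Bob's guess $\hat w(y)$ on it. Let $\pi$ be the image under $\hat w$ of $\mu_B$ restricted to
$$\{y\in\mathcal B:\operatorname{dist}(\hat w(y),L_y)\le\rho\}.$$
Let $N_x$ be the set of unit vectors within $\rho$ of $L_x$. Bob's success measure on this transcript is $\int_{\mathcal A}\pi(N_x)\,d\mu_A$.

Let $\mathcal R=\{2^j\rho:j\ge0\}\cap[\rho,4)$, so that $|\mathcal R|\le3/\rho$. For unit vectors $w$, define
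$$\psi(w)=\max_{R\in\mathcal R}R^{-\gamma}\pi(B(w,R)),\qquad\Psi(x)=\max_{w\in N_x}\psi(w).$$
Balls are closed, and $\Psi(x)=0$ if $N_x$ is empty. The maxima can be attained measurably, since $N_x$ is compact and ball masses are upper semicontinuous.

For a given $R\in\mathcal R$, Alice can guess the $w\in N_x$ that maximizes $\pi(B(w,R))$. Whenever Bob's guess lies in that ball and within $\rho$ of $L_y$, her guess is within $2R$ of both subspaces. The bound on her success gives
$$\sum_{\text{transcripts}}\int_{\mathcal A}\Psi\,d\mu_A\le\sum_{R\in\mathcal R}R^{-\gamma}Q^t(2R)^\gamma\le\frac3\rho\,2^\alpha Q^t. \tag{4}$$

**Step 2: A subspace captures few unclustered guesses.** For $z>0$, let $\pi_z$ be the restriction of $\pi$ to $\{\psi\le z\}$. Let $R\ge\rho$. A ball of radius $2R$ that meets this set lies in a ball of radius $4R$ centered in the set. Its $\pi_z$-mass is thus at most $z(8R)^\gamma$.

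For a subspace $F$ of dimension less than $p$, the unit vectors within $R$ of $F$ are covered by $(3/\rho)^{p-1}$ balls of radius $2R$. Hence
$$\pi_z\{w:\operatorname{dist}(w,F)\le R\}\le z(3/\rho)^{p-1}(8R)^\gamma.$$
Apply this at the radii $2^jK\rho$, $j\ge0$. There are at most $3/\rho$ nonempty shells, and $\gamma,p\le\alpha$. Therefore
$$\int\min\left\{1,\left(\frac{K\rho}{\operatorname{dist}(w,F)}\right)^\alpha\right\}d\pi_z(w)\le z\Lambda,\qquad\Lambda:=(48K)^\alpha\rho^{\gamma-p}. \tag{5}$$

For arbitrary unit vectors $w_1,\dots,w_p$, let $\delta_i$ be the distance from $w_i$ to the span of its predecessors. The vectors with $\delta_i>K\rho$ span a volume at least the product of their $\delta_i$. Applying (2) to them gives
$$\mu_A\{x:w_1,\dots,w_p\in N_x\}\le\prod_{i=1}^p\min\{1,(K\rho/\delta_i)^\alpha\}.$$
Integrating over $w_p,\dots,w_1$ in that order, and using (5) each time, we obtain
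$$\int\pi_z(N_x)^p\,d\mu_A\le(z\Lambda)^p. \tag{6}$$

**Step 3: Summing over transcripts.** Put $u=(2^{rs}\rho^{-\alpha})^{1/(p-1)}$. If $\pi(N_x)>0$, then $0<\Psi(x)\le\rho^{-\gamma}$. Round $\Psi(x)$ up to the nearest $z=2^{-j}\rho^{-\gamma}$ with $j\ge0$. Then $z\le2\Psi(x)$ and
$$\pi(N_x)=\pi_z(N_x)\le uz\Lambda+\frac{\pi_z(N_x)^p}{(uz\Lambda)^{p-1}}.$$
Integrate, apply (6), and sum over the possible values of $z$. This gives
$$\int_{\mathcal A}\pi(N_x)\,d\mu_A\le2u\Lambda\int_{\mathcal A}\Psi\,d\mu_A+2\Lambda\rho^{-\gamma}u^{1-p}.$$
The last term is at most $2\Lambda2^{-rs}$, and there are at most $2^{rs}$ transcripts. By (4), Bob's total success measure is at most
$$8u\Lambda2^\alpha Q^t/\rho\le Q^{t+1}\rho^{\gamma-p-1-\alpha/(p-1)}.$$
Each of $p$, $1$ and $\alpha/(p-1)$ is at most $\alpha/(6r)$, so (3) follows. The case where Bob sends the message is symmetric. ∎

### The reduction shared by Theorems IV.1–IV.3

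By averaging, fix the random seed without lowering the success probability. Suppose there are $N$ cells and at most $kN$ reads. In each application we choose $m$ so that
$$m\le d\le W\le cm^2/k^3. \tag{7}$$
Set
$$r=4k+2,\qquad\alpha=m/4,\qquad p=\lceil128r^2W/m\rceil.$$
For small $c$, (7) makes $m$ large and gives $6r<p\le\alpha/(6r)$.

Fix two disjoint sets of cells, owned by Alice and Bob, and condition on all other cells. Starting with Alice, each party simulates the algorithm until it stops or requests a cell of the other party. That party then sends the time and the state. If the two sets have at most $4k+1$ runs, both parties know the output after $r$ messages.

Each message takes at most $s=2W\ell$ bits, because $kN+1\le2^{W\ell}$. In Theorem IV.1 this follows from $W\ell\ge Ckm\log(n/m)\ge Ck\log n$. In the other two theorems, $kN\le d^3$.

Suppose the two inputs are independent and $(\alpha,p,K)$-spread. Our choice of $p$ gives $4r^2s/p\le\alpha\ell/4$. By Theorem III.1, the probability that a party's guess is within $18\epsilon$ of both subspaces is at most
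$$\mathsf B(K):=\left[5(200K)^{2r}\epsilon^{1/4}\right]^{m/4}. \tag{8}$$

When cells are examples, we choose the two sets as follows. Suppose $m\le\vartheta n/2$, and draw disjoint $m$-element sets $I,I'$ uniformly. For every data set, they fall inside the respective sets of Lemma III.1 with probability at least $(\vartheta/2)^{2m}$. Thus, for any event $\mathcal E$, some fixed pair $I,I'$ satisfies
$$\Pr(\text{success},\mathcal E)\le(2/\vartheta)^{2m}\Pr(\text{success},\ \mathcal E,\ \text{at most }4k+1\text{ runs for }I,I'). \tag{9}$$

### Proof of Theorem IV.1

Let $\mathcal E=\{\|Z\|\le3\sqrt n\}$. By (G1), it fails with probability at most $e^{-n/8}$. Choose $I,I'$ by (9) and condition on the other rows.

Let $P:\mathbb R^{d+1}\to\mathbb R^d$ delete the last coordinate. Put $H_A=Z_I^\top Z_I/n$ and $H_B=Z^\top Z/n-H_A$. Alice knows $H_A$ and Bob knows $H_B$. Their subspaces are
$$L_x=\{(v,PH_Av):v\in\mathbb R^{d+1}\},\qquad L_y=\{(v,-PH_Bv):v\in\mathbb R^{d+1}\}.$$
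Restrict their input laws to $\|H_A\|\le9$ and $\|H_B\|\le9$. Both conditions hold on $\mathcal E$.

The vector $v^\star=(\theta^\star,-1)$ satisfies $P(H_A+H_B)v^\star=0$. On success, $\hat v=(\hat\theta,-1)$ satisfies $\|\hat v-v^\star\|\le\epsilon\|v^\star\|\le2\epsilon\|\hat v\|$. Alice outputs the normalization of $(\hat v,PH_A\hat v)$. It lies in $L_x$ and, on $\mathcal E$, within $18\epsilon$ of $L_y$. It remains to prove spreadness.

*A small-ball estimate.* Let $G$ be an $m\times(d+1)$ standard Gaussian matrix. For $q\le m/4$, we claim that
$$\Pr(\|PG^\top Gv_i-t_i\|\le\tau\text{ for all }i\le q)\le\left[\frac{(4\tau/m)^q}{\operatorname{vol}(v_1,\dots,v_q)}\right]^\alpha. \tag{10}$$
Let $G'$ be the restriction of $G$ to the orthogonal complement of $\operatorname{span}(v_1,\dots,v_q,e_{d+1})$. This complement has dimension $d'\ge3m/4$, and $G'$ is independent of the vectors $Gv_i$.

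The event in (10) confines each $G'^\top Gv_i$ to a fixed ball of radius $\tau$. Condition on the $Gv_i$, apply (G2) to $G'^\top$, and lower the exponent to $\alpha$. The conditional probability is at most
$$\left[(\sqrt{e/d'}\,\tau)^q/\operatorname{vol}(Gv_1,\dots,Gv_q)\right]^\alpha.$$
The volume in this expression equals $\operatorname{vol}(v_1,\dots,v_q)$ times a product of $q$ independent chi variables, each with $\nu\ge3m/4$ degrees of freedom. These satisfy
$$\mathbb E\chi_\nu^{-\alpha}=2^{-\alpha/2}\frac{\Gamma((\nu-\alpha)/2)}{\Gamma(\nu/2)}\le(\nu-\alpha)^{-\alpha/2}\le(m/2)^{-\alpha/2},$$
which proves (10).

*Spreadness.* Let $w_i=(v_i,g_i)$, $i\le q$, be linearly independent. If $w_i$ is within $\rho$ of $L_x$, then $\|g_i-PH_Av_i\|\le10\rho$. We may assume that this holds for all $i$ and at least one admissible $H_A$, since otherwise (2) is trivial. Fix such an $H_A$ for the moment.

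Write each $w_i$ as $(v_i,PH_Av_i)$ plus an error of norm at most $10\rho$, and expand $w_1\wedge\dots\wedge w_q$. The map $v\mapsto(v,PH_Av)$ has norm at most $10$. Hence some subset $\mathcal J\subseteq\{1,\dots,q\}$ satisfies
$$\operatorname{vol}(w_1,\dots,w_q)\le20^q\rho^{q-|\mathcal J|}\operatorname{vol}(v_i:i\in\mathcal J).$$
This inequality no longer involves $H_A$. Applying (10) to this fixed subset, with $\tau=10n\rho$, gives (2) with $K=800n/m$. The same proof works for Bob, since the public rows only change the targets $t_i$.

By (8) and (9), the success probability is at most
$$e^{-n/8}+(2/\vartheta)^{2m}\mathsf B(800n/m)\le e^{-n/8}+2^{-m}\le1/10,$$
where we used $\ell\ge Ck\log(n/m)$. ∎

### Proof of Corollary IV.1

Take $k=\lfloor\ell/(C\lambda)\rfloor\ge1$, with $C\ge9$. Then $4k+5\le\lambda$, so $m=d$ and Theorem IV.1 applies. Lemma II.1 gives the upper bound. ∎

### Proof of Theorem IV.2

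Put $k=\lfloor c\min\{\ell,\log(d^2/W)\}\rfloor$ and $m=\lfloor\vartheta d/2\rfloor$. For suitable constants, $k\ge1$ and (7) holds. Suppose the algorithm makes at most $kd$ reads.

The event $\mathcal E=\{\|A\|\le3\sqrt d,\ \|\theta^\star\|\le2\}$ has probability at least $19/20$. Choose $I,I'$ by (9) and condition on all other examples.

Let the columns of $E$ be an orthonormal basis of the $2m$-dimensional null space of the other rows of $A$. Then $\theta^\star=\theta_0+E\zeta/\sqrt d$, where $\theta_0$ is known and $\zeta$ is standard Gaussian. Also condition on $A_{I\cup I'}(\mathrm{Id}-EE^\top)$. Define
$$G=A_{I\cup I'}E,\qquad\tau=6d/\sqrt{2m},\qquad z=G\zeta/\tau.$$
The matrix $G$ is a standard Gaussian square matrix independent of $\zeta$. Each party's remaining input is equivalent to its $m$ rows of $[G,z]$. Let its subspace be the kernel of those rows.

Both kernels contain $(\zeta,-\tau)$. On success and $\mathcal E$, the normalization of $(\sqrt d\,E^\top(\hat\theta-\theta_0),-\tau)$ is within $2\sqrt d\,\epsilon/\tau\le\epsilon$ of both. Also $\|z\|^2\le2m$ on $\mathcal E$.

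The inputs are dependent, so first consider the reference law under which all entries of $[G,z]$ are independent standard Gaussians. A party's matrix has norm at most $4\sqrt m$ with probability at least $1/2$. By rotation invariance, its norm is independent of its kernel. By (G2), the left side of (2) is at most
$$2\left[(4\sqrt e\,\rho)^q/\operatorname{vol}(w_1,\dots,w_q)\right]^m.$$
Thus $K=14$ is valid. Under the reference law, the protocol succeeds with probability at most $\mathsf B=\mathsf B(14)$.

Put $\Delta=(2m)^m/|\det G|$. On $\|z\|^2\le2m$, the density of the true law relative to the reference law is at most
$$\tau^{2m}|\det G|^{-1}e^{\|z\|^2/2}\le e^m(3d/m)^{2m}\Delta.$$
Now $|\det G|$ is a product of independent variables $\chi_1,\dots,\chi_{2m}$, and $\mathbb E\chi_j^{-1/2}\le Cj^{-1/4}$. Hence $\mathbb E\Delta^{1/2}\le C^m$. Split according to whether $\Delta>\mathsf B^{-1/2}$. The probability on the right of (9) is then at most
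$$C^m\mathsf B^{1/4}+e^m(3d/m)^{2m}\mathsf B^{1/2}.$$
The algorithm therefore succeeds with probability at most $1/20+2^{Ckm}\epsilon^{m/64}\le1/10$. ∎

### Proof of Corollary IV.2

We work in dimension $d+1$. Given data from Assumption 2, form the system
$$d^4(Au+bt)=0,\qquad t=-1$$
in the unknowns $(u,t)$. Each of its rows can be simulated by at most one read.

With probability $1-o(1)$, we have $\sigma_{\min}(A)\ge d^{-2}$, $\|A\|\le3\sqrt d$ and $\|\theta^\star\|\le2$. The new system then has condition number $d^{O(1)}$. Halving its loss forces $|t|\ge1/4$ and $\|Au+bt\|\le d^{-4}$. Thus $\|{-u/t}-\theta^\star\|\le4d^{-2}\le1/d$.

We have obtained an algorithm with accuracy $1/d$ and success probability $2/3-o(1)$. The preceding proof excludes success probability above $1/10$ with fewer than $c\delta d\log d$ reads. ∎

### Proof of Theorem IV.3

Put $k=\lfloor c\log\Phi\rfloor\ge1$ and $m=\lfloor\vartheta d/16\rfloor$. Since $W\le d^2/\Phi$, condition (7) holds for small $c$. Suppose the algorithm makes at most $kd(d+1)$ entry reads.

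**Step 1: Null vectors have few small coordinates.** After any $2m$ rows of $Z$ are deleted, the remaining rows have a uniformly distributed null space $\mathcal N$ of dimension $2m+1$. Let $\mathcal E$ be the event that $\|Z\|\le3\sqrt d$ and that every unit vector in every such $\mathcal N$ has fewer than $4m$ coordinates of magnitude below $d^{-5}$.

Fix the deleted rows and a set $J$ of $4m$ coordinates. Realize $\mathcal N$ as the range of a $(d+1)\times(2m+1)$ standard Gaussian matrix $G$. Its norm is independent of its range and is at most $3\sqrt d$ with probability at least $1/2$.

When this norm bound holds, a violation on $J$ implies $\sigma_{\min}(G_J)\le6d^{-4}$. By (G3) and (G2), a violation on $J$ has probability at most $2(2m+1)(13d^{-4})^{2m}$. There are at most $(d+1)^{6m}$ choices of rows and coordinates. Hence $\Pr(\mathcal E)\ge19/20$ for large $d$.

**Step 2: Choosing the private cells.** Draw disjoint $m$-element sets of rows $I,I'$ uniformly, and let $\mathcal N$ be the null space of the other rows. In each selected row $i$, draw $h=\lceil C'p\log d\rceil$ columns independently and uniformly, and call their set $J_i$. Alice owns the drawn cells in $I$, and Bob owns those in $I'$.

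Call this selection *regular* if, for every $p$-dimensional subspace $V\subseteq\mathcal N$, at least $m/2$ rows of each party satisfy
$$\|w_{J_i}\|\ge\tfrac12d^{-5}\|w\|\qquad\text{for all }w\in V. \tag{11}$$

Fix $Z\in\mathcal E$ and its sets $\mathcal U,\mathcal V$ from Lemma III.1. Call a row *heavy* for a set if it contains at least $\vartheta(d+1)/2$ of that set's cells. Each set has at least $\vartheta d/2$ heavy rows. With probability at least $(\vartheta/4)^{2m(h+1)}$, Alice's rows are heavy for $\mathcal U$ and her cells lie in $\mathcal U$, and the same holds for Bob and $\mathcal V$.

Condition on this event and on the selected rows. The column draws are now independent and uniform in sets of size at least $8m$. By the definition of $\mathcal E$, a fixed unit vector $w\in\mathcal N$ has $\|w_{J_i}\|<d^{-5}$ with probability at most $2^{-h}$.

Take a $d^{-5}/4$-net of the isometries $\mathbb R^p\to\mathcal N$ in operator norm, and a $d^{-5}/4$-net of the unit sphere of $\mathbb R^p$. If the selection is not regular, there are a net isometry $O$, more than $m/2$ rows $i$, and net vectors $u_i$ such that $\|(Ou_i)_{J_i}\|<d^{-5}$ for all those rows.

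There are at most $d^{Cmp}$ such configurations, and each has probability at most $2^{-hm/2}$. For large $C'$, the selection is therefore regular with conditional probability at least $1/2$. Averaging over $Z$, some fixed selection satisfies
$$\Pr(\text{success},\mathcal E)\le2(4/\vartheta)^{2m(h+1)}\Pr(\text{success},\ \mathcal E,\ \text{regular},\ \text{at most }4k+1\text{ runs}). \tag{12}$$

**Step 3: Spreadness.** Condition on all cells outside this selection. They determine $\mathcal N$ and whether the selection is regular, so we may assume that it is. Work in the ambient space $\mathcal N$, with
$$L_x=\mathcal N\cap\ker Z_I,\qquad L_y=\mathcal N\cap\ker Z_{I'}.$$
Restrict the input laws to $\|Z_I\|\le3\sqrt d$ and $\|Z_{I'}\|\le3\sqrt d$. On success, the normalized projection of $(\hat\theta,-1)$ onto $\mathcal N$ is within $2\epsilon$ of both subspaces.

Let $w_1,\dots,w_q\in\mathcal N$ be linearly independent, with $q\le p$, and extend their span to a $p$-dimensional subspace $V$. If all of them are within $\rho$ of a party's subspace, each of that party's rows has inner product of magnitude at most $3\sqrt d\,\rho$ with every $w_j$.

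For a row satisfying (11), these $q$ inner products form a Gaussian vector. Its covariance dominates $d^{-10}/4$ times the Gram matrix of the $w_j$. Bounding its density shows that the row meets all $q$ conditions with probability at most
$$(6d^{11/2}\rho)^q/\operatorname{vol}(w_1,\dots,w_q).$$
At least $m/2$ independent rows satisfy (11). Both input laws are therefore $(\alpha,p,6d^{11/2})$-spread.

By (8) and (12), and since $h\ge\log d$, the success probability is at most
$$1/20+2^{Ckmh}\epsilon^{m/16}.$$
Finally, $h\le2^{Ck}(W/d)\log d$, whereas $\ell\ge\Phi\,(W/d)\log d$. If the constant in the choice of $k$ is small enough, the second term is at most $2^{-m}$. The success probability is then at most $1/10$. ∎
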